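# Sampling for Bayesian Mixture Models: A Sharp Transition at Power One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the likelihood of a symmetric two-component Gaussian mixture must be tempered for MCMC to mix quickly when the means are not separated. Take $n$ observations in dimension $d$ with means $\pm\theta_0$, where $|\theta_0|^4\le d/n$, and raise the likelihood to a power $\alpha$. For every $\alpha<1/2$, the reflected Metropolis–Hastings random walk has relaxation time $O(\sqrt{nd})$ once $n\ge Cd$. For every $\alpha\in(1/2,1]$, which includes the classical posterior, and $Cd\le n\le d^{7/6}/\log d$, its relaxation time is at least $\exp(cd^4/n^3)$ at every step size. The cause is a family of $\exp(cd^4/n^3)$ metastable regions unrelated to label switching. The condition on $\theta_0$ is sharp as well.

## 1 Introduction

Mixture posteriors are multimodal, and the best-known reason is that the likelihood does not change when components are relabeled [2]. This obstruction is easy to remove with a relabeling move. The basic question is whether anything else obstructs MCMC when the data come from the model.

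Mou, Ho, Wainwright, Bartlett and Jordan [1] studied this question for the mixture $\frac12\mathcal N(\theta_0,I_d)+\frac12\mathcal N(-\theta_0,I_d)$. They proved that a Metropolis random walk with sign flips, which they call RMRW, mixes in polynomial time without any separation condition. Their target is a power posterior [3], with the likelihood raised to a power $\alpha$. Their theorem needs $n\gtrsim d^2$ and $\alpha\lesssim(nd)^{-1/2}$, so that the empirical potential stays within a constant of its mean. They asked what happens for the classical posterior, $\alpha=1$.

Later positive results for classical mixture posteriors cover fixed dimension [4], regular models with $n\gg d^2$ [5], and means drawn from the prior with $n\ge d^3$ times a polynomial in the number of components and the noise level [6]. The lower bounds of Tosh and Dasgupta [7] use specially constructed data. None of these results covers model-generated data with $n$ comparable to $d$ and $|\theta_0|$ of order $(d/n)^{1/4}$, which is the worst-case estimation error in this model [8].

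For $\theta_0=0$ and $\alpha=1$, the posterior of the labels is a Hopfield model with Gaussian patterns, at a temperature where physicists predict a spin glass [9]. Exponentially slow mixing is known for certain spherical spin glasses [10] and for the Sherrington–Kirkpatrick model at sufficiently low temperature [11]. Our potential, however, is a small perturbation of a spiked matrix model. Above its spectral threshold, that model mixes quickly from symmetric initializations [12]. We have to decide when an arbitrarily small perturbation creates bottlenecks.

### 1.1 Contributions

Write $|\theta_0|^2=\lambda\sqrt{d/n}$. We classify all fixed pairs $(\alpha,\lambda)$ outside one critical curve.

- If $\alpha>1/2$ and $\lambda\le1$, RMRW is exponentially slow at every large constant ratio $n/d$, and superpolynomially slow up to $n=d^{7/6}/\log d$. At $\alpha=1$ the same holds for the standard and collapsed Gibbs samplers. At these sample sizes, RMRW therefore has no polynomial worst-case mixing bound for the classical posterior.
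- For all other pairs off the curve, RMRW has relaxation time $O(\sqrt{nd})$ once $n\ge Cd$. At these signal strengths, this raises the admissible power in [1] from $(nd)^{-1/2}$ to the optimal constant and lowers the sample size from $d^2$ to $d$.

The lower bound plants a solution of the Thouless–Anderson–Palmer (TAP) equations [13], with a shifted reaction term as in Bray and Moore [14]. Second moments of critical points and free energies of bands follow Subag [15]. Planted TAP solutions appear in Huang [16], and amplifying a second moment bound by concentration is due to Frieze [17]. First moments for critical points of empirical risks are computed in [18].

### 1.2 Organization and notation

Section 2 defines the model and Section 3 states the theorems. Sections 4 and 5 state the ingredients of the upper and lower bounds. Proofs are in Section 6 and the appendix, and Section 7 lists what remains open.

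**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $g$ for a standard Gaussian. We set $\epsilon=\sqrt{d/n}$. Constants $c,C>0$ depend only on $\alpha$, $\lambda$ and other fixed parameters. A term $o(1)$ tends to zero uniformly as $\epsilon\to0$ and $d\to\infty$. We always take $\epsilon$ small enough and $d$ large enough.

## 2 Problem set-up

The rows $X_i$ of $X\in\mathbb R^{n\times d}$ are i.i.d. from $\frac12\mathcal N(\theta_0,I_d)+\frac12\mathcal N(-\theta_0,I_d)$, with $|\theta_0|^2=\lambda\epsilon$. As in [1], the prior is flat, so the power posterior is
$$\pi(\theta)\propto e^{-\alpha U(\theta)},\qquad U(\theta)=\frac n2|\theta|^2-\sum_{i=1}^n\log\cosh(X_i\cdot\theta).\tag{1}$$
The parameter $\beta$ of [1] equals $\alpha n$.

From $\theta$, RMRW with step size $\eta$ proposes $\theta'=\pm(\theta+\sqrt\eta\,g)$ with a uniform sign. It accepts with probability $\min\{1,\pi(\theta')/\pi(\theta)\}$. Its relaxation time $t_{\rm rel}$ is the inverse spectral gap, and its worst-case mixing time is at least $(t_{\rm rel}-1)\log2$. Let $t_{\rm mix}(\delta)$ be the time needed to reach total variation distance $\delta$ from the initialization $\mathcal N(0,I_d)$.

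For a kernel $P$, the conductance of a set $S$ is $\pi(S)^{-1}\int_SP(\theta,S^c)\,d\pi$. If $\pi(S)\le1/2$, the spectral gap is at most twice this number.

## 3 The phase diagram of the RMRW algorithm

### 3.1 Bounds on relaxation and mixing times

Define $\alpha_c(\lambda)=1/(1+\max\{1,\lambda^2\})$. It equals $1/2$ for $\lambda\le1$.

**Theorem 1 (Fast mixing).** *Fix $\alpha\in(0,1]$ and $\lambda\ge0$. Suppose that $\alpha<\alpha_c(\lambda)$, or that $\lambda>1$ and $\alpha>\alpha_c(\lambda)$. If $d\ge C$ and $n\ge Cd$, then with probability at least $1-1/d$, RMRW with $\eta=1/(2nd)$ satisfies*
$$t_{\rm rel}\le C\sqrt{nd},\qquad t_{\rm mix}(\delta)\le Cn^{3/2}d^{1/2}\big(d+\log(1/\delta)\big).$$

**Theorem 2 (Slow mixing).** *Fix $\alpha\in(1/2,1]$ and $\lambda\in[0,1]$. If $d\ge C$ and $Cd\le n\le d^{7/6}/\log d$, then the following hold with probability at least $1-1/d$.*

*(a) There are at least $\exp(cd^4/n^3)$ sets $S=-S$, with no point in more than $C$ of them, that each have RMRW conductance at most $\exp(-cd^4/n^3)$ for every $\eta>0$. Moreover, $t_{\rm rel}\ge\exp(cd^4/n^3)$ for every $\eta>0$.*

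*(b) For $\alpha=1$, the same lower bound on $t_{\rm rel}$ holds for the Gibbs sampler that alternates between $\theta$ and the labels, and for the random-scan collapsed Gibbs sampler on the labels. It remains true if global sign flips are added.*

The proofs are in Sections 6.1 and 6.2.

### 3.2 Geometric intuition

Put $x=\theta/\sqrt\epsilon$ and
$$H(x)=\frac{U(\sqrt\epsilon\,x)}{d},\qquad W=\frac{X^\top X-nI}{n\epsilon},\qquad m(b)=\frac{b-\sqrt{b^2-4}}2 .$$
Then $\pi\propto e^{-\alpha dH}$, and $H(x)$ is close to $\frac14|x|^4-\frac12x^\top Wx$. The matrix $W$ has a semicircular spectrum with Stieltjes transform $m$. By the Baik–Ben Arous–Péché transition [19], its top eigenvalue is near
$$b_*=2\quad(\lambda\le1),\qquad b_*=\lambda+1/\lambda\quad(\lambda>1).$$

If $|x|^2$ concentrates at some $b>b_*$, then $x$ resembles a Gaussian with precision $\alpha d(b-W)$. Consistency requires $\alpha b=m(b)$, which has a solution $b>b_*$ exactly when $\alpha<\alpha_c$.

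For larger $\alpha$, part of $x$ condenses at the top of the spectrum, as in the spherical model [20]. If $\lambda>1$, an isolated eigenvalue fixes this part up to sign. If $\lambda\le1$, many directions compete, and the sampling noise in the quartic term decides between them.

### 3.3 Proof sketch

**Step 1.** For Theorem 1, we show that a strong drift pushes the Langevin diffusion out of the region where $H$ is not convex. This gives a Poincaré inequality for even functions. The reflection takes care of odd functions.

**Step 2.** For Theorem 2, we condition the data on having a TAP solution in a given direction, and show that a free energy barrier surrounds it.

**Step 3.** A second moment bound shows that unconditioned data have many such solutions with probability at least $n^{-C}$. Concentration raises this probability to nearly one.

## 4 Geometric results and Poincaré inequalities

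**Lemma 1.** *Fix $\lambda$, $\bar b$ and finitely many $b>2$. With probability at least $1-d^{-2}$, the following hold.*

*(a) The top eigenvalue of $W$ is $b_*+o(1)$. The remaining eigenvalues $w_j$ lie in $[-2-o(1),2+o(1)]$ and satisfy $d^{-1}\sum_j(b-w_j)^{-1}=m(b)+o(1)$. Also $\operatorname{tr}W=o(d)$ and $\|X\|\le3\sqrt n$.*

*(b) Uniformly on $|x|^2\le\bar b$,*
$$\nabla^2H=|x|^2I+2xx^\top-W+o(1),\qquad\nabla H=(|x|^2-W)x+o(1).$$
*On all of $\mathbb R^d$, we have $\nabla^2H\succeq(\min\{|x|^2,\bar b\}-o(1))I-W$.*

The proof is in Appendix A.1. The last bound, with $\bar b=b_*+2$, shows that the radial derivative of $H$ is at least $|x|-C$. Hence $H(x)\ge|x|^2/4-C$.

Let $\mathcal L=\Delta-\alpha d\,\nabla H\cdot\nabla$ be the Langevin generator. The next lemma is a localization argument of the kind used for Witten Laplacians [21].

**Lemma 2.** *Let $\Omega$ be $\mathbb R^d$ or a half-space, and fix $0<b_0<b_1$. Suppose that $\nabla^2H\succeq-C$ on $\Omega$ and $\nabla^2H\succeq c$ on $\Omega\cap\{|x|^2\ge b_0\}$. Suppose that some $V$ satisfies $|\nabla V|\le C$ and $\mathcal LV\ge cd$ on $\Omega\cap\{|x|^2\le b_1\}$, and has nonpositive outward derivative on $\partial\Omega$. Then $\pi$ conditioned on $\Omega$ has Poincaré constant $O(1/d)$ in the variable $x$.*

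**Proposition 1.** *Under the hypotheses of Theorem 1, on the event of Lemma 1, every even function $\psi$ satisfies $\operatorname{Var}_\pi\psi\le(C/d)\,\mathbb E_\pi|\nabla_x\psi|^2$.*

Both are proved in Section 6.1.

## 5 Bottlenecks for the RMRW algorithm

Here $\alpha,n,d$ are as in Theorem 2. Until Proposition 2 we take $\theta_0=0$.

Fix a large constant $K_1$, then a much larger constant $K$, and set $\tau=n^{-K}$. We write $\simeq$ for equality up to an error $n^{C-K/4}$, where $C$ does not depend on $K$. Other factors $n^{C}$ may depend on $K$.

### 5.1 A planted model

Let $\varphi=\alpha\log\cosh$ and $\Phi_v(y)=\log\mathbb Ee^{\varphi(y+\sqrt vg)}$. The function $\Phi_v$ is even and strictly convex, and $\partial_v\Phi_v=\frac12(\Phi_v''+\Phi_v'^2)$. Its derivatives of each positive order are bounded uniformly in $y$ and $v\in[0,1]$, because those of $\varphi$ are bounded.

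Given parameters $\rho^2$ and $A$ of order $\epsilon$, put
$$a=\tfrac23\rho^4,\qquad B=A(1-\tfrac54a),\qquad\Phi=\Phi_B,\qquad\Xi=da^3\asymp d^4/n^3 .$$
The upper bound on $n$ gives $\sqrt{d\log n}=o(\Xi)$ and $n^{-1/2}=o(a^2)$.

We link four scalar variables by
$$\mu=\Phi'(y),\qquad k=y+B\mu,\qquad h=k-A\mu .\tag{2}$$
Each of $y,k,h$ determines the others, and $y=h(1+O(\epsilon^3))$. Write $\mu=f(h)$ and $D=d\mu/dk$. Then
$$\frac{D}{1-AD}=f'(h),\qquad\frac{D}{1-BD}=\Phi''(y).$$
Taylor expansion in $(y,v)$ gives
$$0<f'\le\alpha+C\epsilon,\qquad f'(h)=\alpha\big(1-(1-\alpha)B-h^2\big)+O(\epsilon^2+h^4).\tag{3}$$
We apply (2) coordinatewise to vectors in $\mathbb R^n$, and define
$$z(v)=\frac1n\sum_i\frac{D_i}{1-vD_i}+\frac{\epsilon^2}v .$$

**Lemma 3.** *There are $\rho^2=(2-1/\alpha)\epsilon+O(\epsilon^2)$, $A=\epsilon/\alpha+O(\epsilon^2)$, numbers $\gamma,q$, and a set $\mathcal T=-\mathcal T\subset\mathbb R^n$ of $\mathcal N(0,\rho^2I)$-probability at least $n^{-C}$, with the following properties. Expectations are over $h\sim\mathcal N(0,\rho^2)$.*

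*(a) On $\mathcal T$, we have $|h|^2\simeq n\rho^2$, $h\cdot\mu\simeq n\gamma\rho^2$ and $|\mu|^2\simeq nq$. Here $\gamma=\mathbb Ef'+o(\epsilon a^2)$ and $q=\gamma^2\rho^2(1+a+o(a))$.*

*(b) With $M=(\gamma\rho^2+Aq)/\alpha$, both $Y=A^2q/(\epsilon^2M)$ and $Z=\rho^2/M$ equal $1-(\frac{15}{16}+o(1))\epsilon a^2$.*

*(c) On $\mathcal T$, for $v=A(1-ax)$ with $0\le x\le2$,*
$$z(v)=\alpha+\alpha\epsilon a^2\big[(x-1)^2-\tfrac1{16}+o(1)\big],\qquad z'(v)=2\alpha^2a\,(1-x+o(1)).\tag{4}$$

*(d) On $\mathcal T$, the empirical means of $h^2\Phi''(h)-h\Phi'(h)$, $\epsilon h\Phi'''(h)$, $\epsilon^2\Phi''''(h)$ and $h^4$ are within $o(a\epsilon^2)$ of their expectations.*

The proof is in Appendix A.2. The condition $\alpha>1/2$ is what makes $\rho^2$ positive. Note that $\mu\cdot k\simeq\alpha nM$ on $\mathcal T$.

For a unit vector $u$, put $k=\sqrt M\,Xu$ and define $y,\mu,h$ by (2). Let $\nu=\mu/|\mu|$, let $P_u$ be the projection onto $u^\perp$, and set $\mathcal G(u)=P_uX^\top\nu$. On $\mathcal T$, the equation $\mathcal G(u)=0$ gives the TAP equation $X^\top\mu\simeq\alpha n\sqrt M\,u$.

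Consider the law of $k/\sqrt M$ when $h\sim\mathcal N(0,\rho^2I)$. Let $\Lambda(u)$ be its density with respect to $\mathcal N(0,I_n)$, evaluated at $Xu$. Define
$$w(u)=\Lambda(u)\,\mathbf 1\{h\in\mathcal T\}\,(1+1/\tau)^{(d-1)/2}e^{-|\mathcal G(u)|^2/2\tau}.$$
Given $Xu$, the vector $\mathcal G(u)$ is standard Gaussian in $u^\perp$. Hence $n^{-C}\le\mathbb Ew(u)\le1$.

The *planted law* $\mathbb P_u$ has density $w(u)/\mathbb Ew(u)$. Under it, $h$ is $\mathcal N(0,\rho^2I)$ conditioned on $\mathcal T$, and
$$X=ku^\top/\sqrt M+(I-\nu\nu^\top)GP_u+\nu\,\mathcal G(u)^\top .\tag{5}$$
Here $G$ has i.i.d. standard Gaussian entries, $\mathcal G(u)\sim\mathcal N(0,\frac\tau{1+\tau}P_u)$, and $h,G,\mathcal G(u)$ are independent. Except with probability $e^{-cn}$, the last term is $\simeq0$ and $\|X\|\le3\sqrt n$.

### 5.2 From planted to observed data

Write $\theta=(1+t)\sqrt M\,u+\xi$, with $\xi\perp u$ and $|\xi|^2=v=B(1+\sigma)$. Let $\mathcal Z_u(t,\sigma)$ be $v^{d/2}$ times the average of $e^{-\alpha U(\theta)}$ over the direction of $\xi$. The posterior density of $(t,\sigma)$ is proportional to $(1+\sigma)^{-3/2}\mathcal Z_u$.

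With $r_0=c_1a$ for a small constant $c_1$, define the barrier
$$\Gamma_u=\log\mathcal Z_u(0,0)-\log\int_{r_0\le|(t,\sigma)|\le2r_0}\mathcal Z_u(t,\sigma)\,dt\,d\sigma .$$
On the convex set $\{\|X\|\le3\sqrt n\}$, both terms are $C\sqrt d$-Lipschitz in $X$ for the Frobenius norm. Indeed, $|\nabla_XU(\theta)|\le\|X\||\theta|^2$ and $|\theta|^2=O(\epsilon)$.

Below, $du$ is the uniform probability measure on the sphere.

**Lemma 4.** *$\mathbb P_u(\Gamma_u\ge c\,\Xi\text{ and }\|X\|\le3\sqrt n)\ge1-n^{-2}$.*

**Lemma 5.** *With $\mathbb P_u$-probability at least $ca^2$,*
$$\int_{|u\cdot u'|\ge1-n^{-K_1}}w(u')\,du'\le e^{-\Xi/4}.$$

**Lemma 6.** *If $R=u\cdot u'$ satisfies $|R|\le1-n^{-K_1}$, then*
$$(1-R^2)^{d/2}\,\mathbb E\,w(u)w(u')\le n^C\exp\big(-\tfrac14\Xi\,(|R|-\epsilon)_+^2\big).$$

**Proposition 2.** *Fix $R_0\in(0,1)$ and $\lambda\le1$. With probability at least $1-d^{-2}$, there are at least $e^{c\Xi}$ unit vectors $u_i$ with $\Gamma_{u_i}\ge c\,\Xi$ and $|u_i\cdot u_j|\le R_0$ for $i\ne j$.*

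These four results are proved in Section 6.2.

## 6 Proofs

### 6.1 Proofs for fast mixing

#### 6.1.1 Proof of Lemma 2

Integrals are over $\Omega$ with respect to $\pi$. If $\psi$ is supported where the hypotheses on $V$ hold, integration by parts gives
$$cd\int\psi^2\le\int\psi^2\mathcal LV\le2C\int|\psi||\nabla\psi|,\qquad\text{so}\qquad\int|\nabla\psi|^2\ge cd^2\int\psi^2.\tag{6}$$
If smooth functions $\chi_j$ satisfy $\sum_j\chi_j^2=1$, then
$$|\nabla\psi|^2=\sum_j|\nabla(\chi_j\psi)|^2-\psi^2\sum_j|\nabla\chi_j|^2.\tag{7}$$
Take $\chi_1$ supported in $\{|x|^2\le b_1\}$ and $\chi_2$ supported in $\{|x|^2\ge b_0\}$, with bounded gradients. Let $\kappa(x)$ be the least eigenvalue of $\nabla^2H$. Applying (6) to $\chi_1\psi$ and convexity to $\chi_2\psi$ gives, for every $\psi$,
$$\int|\nabla\psi|^2+\alpha d\kappa\psi^2\ge(cd-C)\int\psi^2 .$$

The Neumann spectrum is discrete because $H$ is strongly convex at infinity. Let $\psi$ be a nonconstant eigenfunction of $-\mathcal L$ with eigenvalue $\lambda_1$. Since the boundary is flat, Bochner's formula has no boundary term, and
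$$\lambda_1\int|\nabla\psi|^2=\int(\mathcal L\psi)^2\ge\sum_j\int|\nabla\partial_j\psi|^2+\alpha d\kappa(\partial_j\psi)^2\ge cd\int|\nabla\psi|^2.\qquad\square$$

#### 6.1.2 Proof of Proposition 1

**Case 1: $\alpha<\alpha_c$.** This means $m(b_*)>\alpha b_*$. Choose $b_*<b_0<b_1$ with $m(b_1)>\alpha b_1$, and let $V=x^\top(b_1-W)^{-1}x$. On $|x|^2\le b_1$, Lemma 1 gives
$$\mathcal LV\ge2d\,\big(m(b_1)-\alpha|x|^2-o(1)\big)\ge cd .$$
Lemma 2 applies with $\Omega=\mathbb R^d$.

**Case 2: $\lambda>1$ and $\alpha>\alpha_c$.** Write $x=(x_1,x_\perp)$, where $x_1$ lies along the top eigenvector of $W$. Let $W_\perp$ be the remaining block. Choose $2<b_0<b_1<b_*$ and $\delta>0$ such that
$$m(b_0)<\alpha(b_0-4\delta^2),\qquad b_1+8\delta^2<b_* .$$

First take $\Omega=\{x_1\ge\delta\}$. Since $b_*>2$, there is $c_0>0$ with $b_*-W+2xx^\top\succeq3c_0$ on $\Omega\cap\{|x|^2\le b_*+1\}$. Hence $\nabla^2H\succeq c$ on $\Omega\cap\{|x|^2\ge b_*-2c_0\}$. On $\Omega\cap\{|x|^2\le b_*-c_0\}$,
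$$\mathcal Lx_1=\alpha d\,\big((b_*-|x|^2)x_1+o(1)\big)\ge cd .$$
By Lemma 2, the Poincaré constant on $\Omega$ is $O(1/d)$.

Next we show that $\int|\nabla\psi|^2\ge cd\int\psi^2$ when $\psi$ is supported in the slab $|x_1|\le2\delta$. By (7), it suffices to treat three overlapping regions of the slab, where $\bar b$ is a large constant.

- On $|x|^2\le b_1$ we have $\partial_1^2H\le-c$. The claim follows from
$$0\le\int(\partial_1\psi-\alpha d\,\psi\,\partial_1H)^2=\int(\partial_1\psi)^2+\alpha d\,\psi^2\partial_1^2H .$$
- On $b_0\le|x|^2\le\bar b$, use (6) with $V=-x_\perp^\top(b_0-W_\perp)^{-1}x_\perp$. Here $\mathcal LV\ge2d(\alpha|x_\perp|^2-m(b_0)-o(1))\ge cd$.
- On $|x|^2\ge\bar b-1$, use (6) with $V=-|x|$.

Now let $\psi$ be even, and subtract its mean on $\Omega$. Then $\int_{|x_1|\ge\delta}\psi^2\le(C/d)\int|\nabla\psi|^2$. To bound the rest, apply the slab inequality to $\chi(x_1)\psi$, where the cutoff $\chi$ equals one on $[-\delta,\delta]$ and vanishes outside $[-2\delta,2\delta]$. $\square$

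#### 6.1.3 Proof of Theorem 1

We use two published facts about random walk Metropolis (RWM) with Gaussian proposals. Its kernel is a nonnegative operator [22]. If the potential has Hessian between $\kappa I$ and $LI$ with $\kappa>0$, and $\eta=1/(Ld)$, then its spectral gap is at least $c\kappa/(Ld)$ [23].

The RMRW kernel preserves parity. It multiplies an odd function by the rejection probability. Since $\nabla^2U\preceq nI$, a proposal with $\nabla U\cdot g\le0$ and $|g|^2\le4d$ is accepted with probability at least $e^{-1}$. The gap on odd functions is therefore at least $c$.

On even functions the kernel agrees with RWM. Take $\kappa=Cn\epsilon$ such that $\alpha\nabla^2U\succeq-\kappa I$. As in the proximal sampler [24], draw $\theta\sim\pi$ and set $\vartheta=\theta+g/\sqrt{2\kappa}$. Given $\vartheta$, the potential of $\theta$ has Hessian between $\kappa I$ and $2nI$. The Dirichlet form $\mathcal E$ of RWM depends on the target through $\min\{\pi(\theta),\pi(\theta')\}$, so it is concave in the target. Therefore
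$$\mathcal E(\psi)\ge\frac{c\kappa}{nd}\,\mathbb E\operatorname{Var}(\psi\mid\vartheta).$$

For even $\psi$, the function $\bar\psi=\mathbb E[\psi\mid\vartheta]$ is even and
$$|\nabla\bar\psi|^2=|2\kappa\operatorname{Cov}(\psi,\theta\mid\vartheta)|^2\le4\kappa\operatorname{Var}(\psi\mid\vartheta).$$
By Proposition 1 and the Gaussian Poincaré inequality, $\vartheta$ has Poincaré constant $C/\kappa$ on even functions. Hence $\operatorname{Var}\psi\le C\,\mathbb E\operatorname{Var}(\psi\mid\vartheta)$, and $t_{\rm rel}\le Cnd/\kappa\le C\sqrt{nd}$.

Finally, $U\le n|\theta|^2/2$ and $\int e^{-\alpha U}\le e^{Cd}$. Outside a set of mass $\delta/2$, the initial law therefore has density at most $\exp(Cn(d+\log(1/\delta)))$ with respect to $\pi$. The bound on $t_{\rm mix}$ follows from contraction in $L^2(\pi)$. $\square$

### 6.2 Proofs for slow mixing

Let $j(x)=x-1-\log x$ and $\ell(x)=-\frac12\log(1-x^2)$.

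#### 6.2.1 Proof of Lemma 4

Condition on $h\in\mathcal T$ and drop the last term of (5). Then $X\xi$ has the law of $\sqrt v\,g$, with $g\in\mathbb R^n$ conditioned on $\nu\cdot g=0$.

**First moment.** On this hyperplane we may insert the factor $\exp(-(tB+v)\mu\cdot g/\sqrt v)$. The resulting integrand is convex in $g$, so by Jensen's inequality, removing the conditioning can only increase its mean. Completing the square gives $\mathbb E\mathcal Z_u\le e^{\mathcal A}$, where
$$\mathcal A(t,\sigma)=\sum_i\Phi_v\big((1+t)y_i-B\sigma\mu_i\big)+\frac{(tB+v)^2|\mu|^2}{2v}+\frac d2\log v-\frac{\alpha n}2\big((1+t)^2M+v\big).$$

At the origin,
$$\partial_t\mathcal A=\mu\cdot k-\alpha nM\simeq0,\qquad\partial_\sigma\mathcal A=\tfrac12nB\,(z(B)-\alpha)=o(da^2).$$
By the equation for $\partial_v\Phi_v$, the Hessian form at the origin is, up to $\simeq$,
$$\sum_i\Big[t^2(y_i^2\Phi''-y_i\Phi')+tB\sigma\,y_i\Phi'''+\tfrac14B^2\sigma^2\Phi''''\Big]+\tfrac12nB^2\sigma^2z'(B),$$
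with the derivatives of $\Phi$ evaluated at $y_i$. Replacing $y_i$ by $h_i$ changes the coefficients by $O(d\epsilon^3)$. By Lemma 3(c), Lemma 3(d) and Gaussian integration by parts, the form equals
$$n\,\mathbb E\Phi''''(h)\,\big(\rho^2t+\tfrac12B\sigma\big)^2-\tfrac14da\,\sigma^2+o(da)(t^2+\sigma^2).$$
Since $\mathbb E\Phi''''=-2\alpha+o(1)$, this is at most $-cda(t^2+\sigma^2)$.

The third derivatives of $\mathcal A$ are $O(d)$ on $|(t,\sigma)|\le1/2$. This follows from $|\Phi_v'''(y)|\le C|y|$, $|\mu_i|\le C|y_i|$, $\sum y_i^4=O(d)$ and $B=O(\epsilon)$. For small $c_1$, we thus have $\mathcal A\le\mathcal A(0)-c\,\Xi$ on the annulus. By Markov's inequality, the integral in $\Gamma_u$ is at most $n^3e^{\mathcal A(0)-c\Xi}$ except with probability $n^{-3}$.

**Second moment.** At the origin, the integrand is $e^{\mathcal A(0)}\prod_iL_i(g_i)$, where
$$\log L_i(g)=\varphi(k_i+\sqrt Bg)-\sqrt B\mu_ig-\Phi(y_i)-\tfrac12B\mu_i^2 .$$
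Direct calculation gives $\mathbb EL_i=1$, $\mathbb E\,gL_i=0$ and $\mathbb E(g^2-1)L_i=B\Phi''(y_i)$.

Under the Gaussian law tilted by $\prod L_i$, the variable $\nu\cdot g$ is centered and log-concave, with variance at most $2$. Its density at zero is thus at least $c$. By Bayes' rule, $\mathbb E\mathcal Z_u(0,0)\ge ce^{\mathcal A(0)}$.

The first three derivatives of $\log L_i$ are $O(B(1+|g|))$, $O(B)$ and $O(B^{3/2}|k_i|+B^2|g|)$. Hence $\mathbb E(L_i''')^2\le C(B^3k_i^2+B^4)$, and this bounds the squared Hermite coefficients of $L_i$ of order at least three, in total. For Gaussians with correlation $R$, Mehler's formula gives
$$\log\prod_i\mathbb EL_i(g_i)L_i(g_i')\le\tfrac12R^2B^2\sum_i\Phi''(y_i)^2+Cda|R|^3\le\tfrac12dR^2(1-a/3)+Cda|R|^3 .$$
The last step uses (4) at $v=B$. Conditioning on $\nu\cdot g=\nu\cdot g'=0$ again can only decrease the expectation.

The overlap $R$ of two independent directions of $\xi$ has density at most $C\sqrt d\,e^{-dR^2/2-dR^4/4}$. For small $a$, we have $Ca|R|^3\le aR^2/6+R^4/4$. Hence $\mathbb E\mathcal Z_u(0,0)^2\le C\sqrt d\,e^{2\mathcal A(0)}$.

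By the Paley–Zygmund inequality, $\log\mathcal Z_u(0,0)\ge\mathcal A(0)-C$ with probability at least $c/\sqrt d$. Now apply Gaussian concentration to a Lipschitz extension of $\log\mathcal Z_u(0,0)$ from $\{\|X\|\le3\sqrt n\}$. Except with probability $n^{-3}$,
$$\log\mathcal Z_u(0,0)\ge\mathcal A(0)-C\sqrt{d\log n}=\mathcal A(0)-o(\Xi).\qquad\square$$

#### 6.2.2 Proof of Lemma 5

We need the following determinant bound, proved in Appendix A.3.

**Lemma 7.** *Let $D$ be positive and diagonal. Suppose that $v>0$ satisfies $vD_i<1$ for all $i$, and $l/v+\sum_iD_i/(1-vD_i)\le b$. Let $G_k$ be a standard Gaussian matrix with $k\le l$ columns, and put $p_k=\mathbb E\det(b-G_k^\top DG_k)$, with $p_0=1$. Then $p_k\ge(l/v)p_{k-1}>0$. Moreover,*
$$\mathbb E\det(b-G_k^\top DG_k)^2\le\frac{p_k^2}{(1-\varrho)^2}\qquad\text{if}\qquad\varrho:=\frac{v^2}l\sum_i\frac{D_i^2}{(1-vD_i)^2}<1 .$$

Condition on $h\in\mathcal T$. The derivative of $u'\mapsto P_u\mathcal G(u')$ at $u$ is $\simeq-\sqrt{M/(nq)}\,J$, where $J=\alpha n-P_uX^\top DXP_u$ acts on $u^\perp$. By (5), we may write $J\simeq\alpha n-G_{d-1}^\top\tilde DG_{d-1}$. Here $\tilde D$ lists the eigenvalues of the compression of $D$ to $\nu^\perp$. By interlacing, it suffices to check the hypotheses of Lemma 7 for $D$.

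The function $v\mapsto d+nv(\alpha-z(v))$ is concave and vanishes at zero. By (4), it first reaches the level $d$ at $v_*=A(1-(\frac54+o(1))a)$. For $0<l\le d$, let $v_l$ be the first point at which it equals $l$. Then $l/v_l$ decreases in $l$ and lies in $[d/v_*,\alpha n]$. Put
$$\mathcal B(v)=d\log(d/v)-d+\alpha nv+\sum_i\log(1-vD_i).$$
Lemma 7, applied to each column in turn, gives
$$\log p_{d-1}\ge\int_0^d\log(l/v_l)\,dl-C\log n=\mathcal B(v_*)-C\log n .$$
To verify the equality, replace $d$ by $l$ in $\mathcal B$ and differentiate along its stationary point $v_l$.

Since $\mathcal B'=n(\alpha-z)$, equation (4) yields
$$\mathcal B(v_*)-\mathcal B(A)=\Xi\int_0^{5/4}\big[(x-1)^2-\tfrac1{16}\big]dx+o(\Xi)=\big(\tfrac{25}{96}+o(1)\big)\Xi.\tag{8}$$

At $(l,v)=(d,v_*)$ we have $\varrho=1+v_*^2z'(v_*)/\epsilon^2\le1-a/3$. By Paley–Zygmund, the determinant is at least $p_{d-1}/2$ in absolute value with probability at least $ca^2$.

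Given the direction of $G_{d-1}$, the logarithm of its squared Frobenius norm has density at most $n$. A union bound over eigenvalues then shows that $\|J^{-1}\|\le n^3$ except with probability $Cn^{-2}$. So with probability at least $ca^2$,
$$|\det J|\ge n^{-C}e^{\mathcal B(v_*)},\qquad\|J^{-1}\|\le n^3,\qquad\|X\|\le3\sqrt n .$$

On this event, the first two derivatives of $\mathcal G$ and $\log\Lambda$ near $u$ are polynomially bounded. For large $K_1$, the map $P_u\mathcal G$ is therefore injective on the cap around $u$. Its Jacobian and $\Lambda$ vary there by at most a factor of two. The cap around $-u$ contributes equally, and the sphere has area $(2\pi e/d)^{d/2}n^{O(1)}$. Changing variables bounds the logarithm of the integral in the lemma by
$$\log\Lambda(u)-\frac d2\log\frac{eM}{dnq}-\mathcal B(v_*)+C\log n .$$

From (2) and Lemma 3(a), we have $|k|^2\simeq n(\rho^2+2\alpha AM-A^2q)$. Since $dh/dk=1-AD$,
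$$\log\Lambda(u)\simeq\frac n2j(Z)+\alpha nA-\frac d2Y+\sum_i\log(1-AD_i).$$
The bound thus equals
$$\frac n2j(Z)-\frac d2j(Y)-\big(\mathcal B(v_*)-\mathcal B(A)\big)+C\log n .$$
By Lemma 3(b), the first two terms are $o(\Xi)$. The claim follows from (8), since $\frac{25}{96}>\frac14$. $\square$

#### 6.2.3 Proof of Lemma 6

**Step 1: the exponent.** Primed vectors refer to $u'$. If $|\mu\cdot k'-R\,\mu\cdot k|>\tau^{1/4}$, the component of $\mathcal G(u)$ in the plane of $u,u'$ forces $w(u)w(u')\le e^{-n}$. We may therefore assume that
$$h,h'\in\mathcal T,\qquad\mu\cdot k'\simeq\mu'\cdot k\simeq R\,\alpha nM.\tag{9}$$

Put $r=h\cdot h'/(n\rho^2)$ and $Q=\nu\cdot\nu'$. Since $(\mu\pm\mu')\cdot(k\pm k')\simeq2\alpha nM(1\pm R)$, the numbers $1\pm r$ and $1\pm Q$ exceed a power of $1/n$ that does not depend on $K$. Treating $\simeq$ as equality below thus changes exponents by $O(1)$.

The expectation has three factors.

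- Integrating $X$ over the orthogonal complement of $u,u'$ contributes
$$(1+1/\tau)\big(1-Q^2/(1+\tau)^2\big)^{-(d-2)/2}\le n^Ce^{d\ell(Q)}.$$
- Relative to independent standard Gaussians, $(Xu,Xu')$ has log density $n\ell(R)+\ell'(R)(k\cdot k'-R|k|^2)/M$. By (2) and (9),
$$(k\cdot k'-R|k|^2)/M=nZ(r-R)-dY(Q-R).$$
- The factor $\Lambda(u)\Lambda(u')$ turns this reference law into independent $h,h'\sim\mathcal N(0,\rho^2I)$. Let $\mathbb P_r$ instead give each pair $(h_i,h_i')$ correlation $r$. Where the empirical variances are $\rho^2$ and the empirical correlation is $r$, the independent law has density $e^{-n\ell(r)}$ with respect to $\mathbb P_r$.

Split the range of $r$ into intervals of length $\tau$. It suffices to bound $\mathbb E_re^{\Psi}$ for each interval, restricted to (9) and to empirical correlation $r$, where
$$\Psi=d\big[\ell(Q)-\ell(R)-Y\ell'(R)(Q-R)\big]-n\big[\ell(r)-\ell(R)-Z\ell'(R)(r-R)\big].\tag{10}$$

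**Step 2: localization.** Let $r_\pm=(1\pm r)/(1\pm R)$ and $Q_\pm=(1\pm Q)/(1\pm R)$. Then
$$2\Psi=\sum_\pm d\big[j(Q_\pm)+(Y-1)(Q_\pm-1)\big]-n\big[j(r_\pm)+(Z-1)(r_\pm-1)\big].$$
Put $\delta\mu=\mu\pm\mu'$ and $\delta h=h\pm h'$. Since $f$ is odd, (3) and Cauchy–Schwarz give
$$|\delta\mu|^2\le(\alpha+C\epsilon)\,\delta\mu\cdot\delta h,\qquad(\delta\mu\cdot\delta h)^2\le|\delta\mu|^2|\delta h|^2 .$$
Also $\delta\mu\cdot\delta h+A|\delta\mu|^2=2\alpha nM(1\pm R)$. Together these imply
$$(1-C\epsilon)/r_\pm\le Q_\pm\le1+C\epsilon .$$

It follows that $j(Q_\pm)\le C(\epsilon^2+j(r_\pm))$. Since $Y-1$ and $Z-1$ are $O(\epsilon^5)$, we get $\Psi\le Cd\epsilon^2-\frac n4\sum_\pm j(r_\pm)$. Thus $\Psi\le-d\epsilon^2\le-\Xi$ unless
$$r_\pm=1+O(\epsilon^2),\qquad Q_\pm=1+O(\epsilon).\tag{11}$$

**Step 3: expansion.** Assume (11). Put $s=r^2$ and
$$F(g)=\frac{f(\rho g)}{\gamma\rho}-g .$$
For a pair $(g,g')=(h_i,h_i')/\rho$, define
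$$T_i=\frac{F(g)(g'-rg)+F(g')(g-rg')}{2(1-s)},\qquad e_i=\frac{F(g)F(g')-\frac r2\big(F(g)^2+F(g')^2\big)}{1-s},$$
$$p_i=\tfrac12\big(F(g)g+F(g')g'\big)+\tfrac12\rho^2(g^2+g'^2-2).$$
Let $T$ and $e$ be the averages of $T_i$ and $e_i$. The average of $p_i$ is zero by Lemma 3(a).

We first record their moments. Under $\mathbb P_r$, the variables $g_\pm=(g\pm g')/\sqrt{2(1\pm r)}$ are independent standard Gaussians. With $F_\pm=(F(g)\pm F(g'))/\sqrt{2(1\pm r)}$,
$$T_i=\tfrac12(F_+g_+-F_-g_-),\qquad e_i=\tfrac12(F_+^2-F_-^2).$$
By (3), $F$ is odd, $|F'|\le C$, and $F'(g)=-\rho^2(g^2-1)+o(\epsilon)(1+g^4)$. The mean value theorem then gives two bounds that are uniform in $r$:

- $|T_i|$, $|p_i|$ and $|e_i|$ are at most $C(1+g_+^2+g_-^2)$;
- $|T_i|/\epsilon$, $|p_i|/\epsilon$ and $|e_i|/\epsilon^2$ are bounded by a fixed polynomial in $g_\pm$.

For the same reason, to leading order in second moments we may replace $F$ by $-\rho^2\mathrm{He}_3/3$, where $\mathrm{He}_j$ denotes the Hermite polynomials. Then $p_i$ becomes $-\rho^2(\mathrm{He}_4(g)+\mathrm{He}_4(g'))/6$. Wick's formula gives, up to $o(a)$,
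$$\mathbb E_rT_i^2=\tfrac a2(1+4s),\qquad\mathbb E_rp_i^2=2a(1+s^2),\qquad\mathbb E_rT_ip_i=2ar^3.\tag{12}$$
Moreover, $\mathbb E_rT_i=0$ and $\mathbb E_rp_i=\mathbb EF'=o(\epsilon a^2)$. In terms of the normalized Hermite coefficients $\hat F_j$,
$$\bar e:=\mathbb E_re_i=\sum_{j\text{ odd}}\hat F_j^2\,\frac{r^j-r}{1-s}=-(1+o(1))\,ar .$$

Now put $V=(Q-R)/(1-s)$, $\Delta=(R-r)/(1-s)$, $\zeta=e-\bar e$ and $\omega=Aq/(\gamma\rho^2)$. Lemma 3 gives $\omega^2=\epsilon^2(1+a+o(a))$. Expanding $\mu\cdot k'$ and $\mu\cdot\mu'$ yields
$$\Delta=\omega V+T,\qquad\frac q{\gamma^2\rho^2}(V+\Delta)=2T+e .$$
Together with (11), these relations show that $\Delta,T=O(\epsilon^2)$, that $V,\zeta=O(\epsilon)$, and that
$$V=-(1+o(1))\,ar+O(|\zeta|+|T|).\tag{13}$$

Let $\ell_j=(1-s)^j\ell^{(j)}(R)$. Up to factors $1+O(\epsilon^2)$ and additive errors $O(|\Delta|)$, the numbers $\ell_1,\ell_2,\ell_3$ equal $r$, $1+s$ and $2r(3+s)$. Taylor expansion of (10) gives
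$$\Psi=\frac{\ell_2}2(dV^2-n\Delta^2)+\frac{d\ell_3}6V^3+\big(\tfrac{15}{16}+o(1)\big)n\epsilon a^2\ell_1\Delta+O\big(dV^4+n|\Delta|^3+d\epsilon a^2|\ell_1V|\big).$$
The leading quadratic terms cancel:
$$dV^2-n\Delta^2=-(1+o(1))\,daV^2-2n\omega VT-nT^2 .$$

Substitute (13). Each error term is at most
$$o(1)\big(\Xi s+n\epsilon a|rT|+nT^2\big)+Cd\zeta^2+Cn\epsilon|\zeta T| .$$
We have $Cn\epsilon|\zeta T|\le nT^2/4+C^2d\zeta^2$, and the term $-\ell_2nT^2/2$ absorbs all multiples of $nT^2$ that arise. Therefore, for a constant $C_0\ge1$,
$$\Psi\le-\Xi s\Big[\frac{1+s}2+\frac{s(3+s)}3+\frac{15}{16}-o(1)\Big]+n\epsilon a\big(r(1+s)T+o(1)|rT|\big)+C_0d\zeta^2.\tag{14}$$

**Step 4: exponential moments.** Split the event according to the sign of $T$ and the value $\zeta_0$ of $\zeta$ to accuracy $1/n$. On each piece, the last two terms of (14) are at most $\sum_iN_i-C_0d\zeta_0^2+O(1)$, where
$$N_i=\epsilon a\big[r(1+s+o(1))T_i-s\,p_i\big]+2C_0\epsilon^2\zeta_0(e_i-\bar e).$$
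We were free to insert $p_i$ because its average vanishes.

Now remove all restrictions on the event. The $N_i$ are i.i.d., and the two bounds in Step 3 give
$$\log\mathbb E_re^{N_i}\le\mathbb E_rN_i+\tfrac12\mathbb E_rN_i^2+C\epsilon^{12}(|r|+|\zeta_0|)^3 .$$
Using (12), we obtain
$$n\log\mathbb E_re^{N_i}\le\Xi\Big[\frac{s(1+s)^2(1+4s)}4-2s^3(1+s)+s^2(1+s^2)\Big]+o(\Xi s+d\zeta_0^2).$$
The bracket equals $s(\frac14+\frac52s+\frac14s^2)$. Adding (14), the total exponent is at most
$$\Xi s\Big[-\frac{19}{16}+s-\frac{s^2}{12}+o(1)\Big]+O(1)\le-\Big(\frac{13}{48}-o(1)\Big)\Xi s+O(1).$$
There are $n^C$ pieces, and $|r|\ge|R|-\epsilon$ by (11). Since $\frac{13}{48}>\frac14$, the lemma follows. $\square$

#### 6.2.4 Proof of Proposition 2

First let $\theta_0=0$. Call $u$ *good* if the events of Lemmas 4 and 5 both hold. Let $\mathcal M$ be the total mass of the random measure $w(u)\mathbf 1\{u\text{ good}\}\,du$.

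These two lemmas give $\mathbb E\mathcal M\ge n^{-C}$. The overlap of two uniform directions has density at most $\sqrt d\,(1-R^2)^{(d-3)/2}$. So the definition of good and Lemma 6 give $\mathbb E\mathcal M^2\le n^C$. They also show that pairs with $|R|>R_0$ have expected mass at most $e^{-c\Xi}$.

By the Paley–Zygmund and Markov inequalities, with probability at least $n^{-C}$, we have $\mathcal M>0$ and such pairs carry a fraction at most $e^{-c\Xi/2}$ of $\mathcal M^2$. On this event, draw $N=\lceil e^{c\Xi/8}\rceil$ independent points from the normalized measure. With positive probability, all pairwise overlaps are at most $R_0$ in absolute value.

Let $\Gamma(X)$ be the supremum of $\min_i\Gamma_{u_i}$ over all $N$-tuples with this overlap property. We have shown that
$$\mathbb P\big(\Gamma\ge c\,\Xi,\ \|X\|\le3\sqrt n\big)\ge n^{-C}.$$
The function $\Gamma$ is $C\sqrt d$-Lipschitz on $\{\|X\|\le3\sqrt n\}$, and $\Xi^2/d\ge c\log^6d$. Gaussian concentration gives $\mathbb P(\Gamma<c\,\Xi/2)\le d^{-10}$.

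Now let $\lambda\le1$. Since $\Gamma$ is rotation invariant, we may give $\theta_0$ a uniformly random direction. The likelihood ratio with respect to $\theta_0=0$ then has second moment
$$\mathbb E\cosh^n(\lambda\epsilon R)\le\mathbb Ee^{dR^2/2}\le C\sqrt d .$$
The Cauchy–Schwarz inequality completes the proof. $\square$

#### 6.2.5 Proof of Theorem 2

For each $u$ from Proposition 2, let $S$ consist of those $\theta$ for which $\theta$ or $-\theta$ has $|(t,\sigma)|\le2r_0$. Define $S_0$ in the same way with radius $r_0$. Since $\log\mathcal Z_u$ is $n^C$-Lipschitz in $(t,\sigma)$,
$$\pi(S\setminus S_0)\le e^{-c\Xi}\pi(S_0).\tag{15}$$

On $S$ we have $(\theta\cdot u)^2\ge c_0|\theta|^2$, where $c_0=\frac12(1-\frac1{2\alpha})$. If a point lies in $l$ of the sets, the Gram matrix of their directions gives $c_0l\le1+lR_0$. Choosing $R_0=c_0/2$ yields $l\le2/c_0$. In particular, one of the sets has $\pi(S)\le1/2$.

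**Part (a).** By (15), it suffices to show that $P(\theta,S^c)\le e^{-c\Xi}$ for $\theta\in S_0$. Ignoring its sign, the proposal is $x'=x+\sqrt{L/d}\,g$, where $L=\eta d/\epsilon$ and $|x|^2=2+o(1)$. Let $L_0$ be a large constant.

- If $L\le ca^2$, then $|x'-x|\le2\sqrt L$ except with probability $e^{-d/2}$. The proposal then stays in $S$.
- If $L\ge L_0$, the growth of $H$ gives $H(x')\ge H(x)+1$ except with probability $e^{-cd}$. The acceptance probability is at most $2e^{-cd}$.
- Suppose that $ca^2\le L\le L_0$. Lemma 1 gives $\Delta H\ge d(\min\{|x|^2,1\}-o(1))$ everywhere. Adding centered Gaussian noise increases the norm with probability at least $1/2$, so the heat equation gives $\mathbb EH(x')-H(x)\ge cL$. Moreover, $H$ is $C$-Lipschitz on a fixed ball that contains $x'$ except with probability $e^{-cd}$. By Gaussian concentration, $H(x')-H(x)\ge cL/2$ except with probability $Ce^{-cdL}$. The acceptance probability is at most $Ce^{-cda^2}$.

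Since $\Xi=da^3$, all three bounds suffice.

**Part (b).** Given labels $\mathbf z\in\{\pm1\}^n$, we have $\theta\sim\mathcal N(X^\top\mathbf z/n,I/n)$. Take a set with $\pi(S)\le1/2$. Let $\psi$ be an even, $n^C$-Lipschitz function that equals one on $S_0$ and zero outside $S$. By (15), the Dirichlet form of the Gibbs sampler satisfies
$$\mathbb E\operatorname{Var}(\psi\mid\mathbf z)\le n^{-1}\mathbb E|\nabla\psi|^2\le e^{-c\Xi}\operatorname{Var}\psi .$$

For the collapsed sampler, use $\bar\psi(\mathbf z)=\mathbb E[\psi\mid\mathbf z]$, whose variance is at least $\frac12\operatorname{Var}\psi$. Flipping label $i$ changes the conditional law of $\theta$ by a $\chi^2$-divergence of $e^{4|X_i|^2/n}-1\le C$. It therefore changes $\bar\psi$ by at most $C\operatorname{Var}(\psi\mid\mathbf z)^{1/2}$, and the same bound follows.

Both test functions are even, so sign flips have no effect on them. $\square$

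## 7 Discussion

Below the spectral threshold and at nearly linear sample sizes, the square root of the likelihood marks the boundary of rapid mixing. Beyond it, sampling noise creates bottlenecks that relabeling does not remove.

Several questions remain open. Theorem 2 concerns worst-case mixing of three specific chains. It does not exclude fast convergence from a particular initialization, or a different efficient algorithm. We have not treated the curve $\alpha=\alpha_c(\lambda)$, and the constants in Theorem 1 are not uniform in $\lambda$. Finally, the exponent $7/6$ comes from comparing the barrier $d^4/n^3$ with the concentration scale $\sqrt d$. We conjecture that slow mixing persists up to $n=d^{4/3-o(1)}$.

## A Proofs of auxiliary results

### A.1 Proof of Lemma 1

(a) Take $\theta_0$ along the first axis. Multiply $X$ on the left by an orthogonal matrix that aligns its first column with the first basis vector. The other columns remain independent standard Gaussians, so in operator norm
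$$W=\begin{pmatrix}\lambda&g^\top/\sqrt d\\ g/\sqrt d&W'\end{pmatrix}+o(1).$$
Here $W'$ is a normalized null Wishart matrix independent of $g$.

The usual bounds on Gaussian singular values give $\|W'\|\le2+o(1)$. The spectral distribution of $W'$ tends to the semicircle law as $d\to\infty$ and $d/n\to0$ [25]. Gaussian concentration makes the failure probabilities $o(d^{-2})$.

Interlacing handles all eigenvalues but the largest. An eigenvalue $b$ bounded away from the bulk solves $b-\lambda=m(b)+o(1)$. The function $b-m(b)=1/m(b)$ increases from $1$ on $[2,\infty)$, and this identifies $b_*$.

(b) We have
$$\nabla^2H=-W+\frac1{n\epsilon}\sum_i\tanh^2(X_i\cdot\theta)X_iX_i^\top .$$
The last term has mean $|x|^2I+2xx^\top+O(\epsilon)$. For a unit vector $e$ and $p\ge2$, the $p$th moment of $\tanh^2(X_i\cdot\theta)(X_i\cdot e)^2$ is at most $\epsilon^2C^pp!$. Bernstein's inequality bounds the deviation of the sum by $Cd\log(1/\epsilon)$, simultaneously over an $\epsilon^5$-net of $\theta$ and a $\frac14$-net of $e$.

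Moving $\theta$ by $\epsilon^5$ changes $X_i\cdot\theta$ by more than $\epsilon^2$ for at most $9n\epsilon^6\le d$ indices. By a union bound, any $d$ rows of $X$ have squared operator norm at most $Cd\log(1/\epsilon)$. The remaining rows change the sum by at most $\epsilon^2\|X\|^2\le9d$. The total error is $Cd\log(1/\epsilon)=o(n\epsilon)$, except with probability $Ce^{-d}$.

Integrating along rays gives the formula for $\nabla H$. The global bound holds because $\tanh^2(X_i\cdot\theta)$ increases along rays. $\square$

### A.2 Proof of Lemma 3

Let $\bar z$ be $z$ with the empirical mean replaced by the expectation. We choose $A$ and $\rho$ so that
$$A^2\,\mathbb Ef^2=\epsilon^2\rho^2,\qquad\bar z(B)=\alpha.\tag{16}$$
By (3),
$$\frac{\epsilon\rho}{\sqrt{\mathbb Ef^2}}=\frac\epsilon\alpha+O(\epsilon^2),\qquad\rho^2+\frac{\bar z(B)-\alpha}\alpha=\frac{\epsilon^2}{\alpha B}-(1-\alpha)B+O(\epsilon^2).$$
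The left sides define a continuous map of $(A,\rho^2)$. For constants $1\ll C_1\ll C_2$, it preserves the box
$$|A-\epsilon/\alpha|\le C_1\epsilon^2,\qquad|\rho^2-(2-1/\alpha)\epsilon|\le C_2\epsilon^2 .$$
Brouwer's theorem gives a solution of (16).

Let $F_0(h)=f(h)-h\,\mathbb Ef'$. Up to factors $1+O(\epsilon)$, equation (3) gives $\mathbb EF_0'^2=3\alpha^2a$ and $\mathbb EF_0^2=\alpha^2a\rho^2$. Hence
$$\bar z'(A)=\mathbb Ef'^2-\mathbb Ef^2/\rho^2=(2+o(1))\alpha^2a .$$
On the range in (4), both $\bar z''$ and $z''$ equal $(2+o(1))\alpha^3/\epsilon$. Integrating and using $\bar z(B)=\alpha$ proves (4) for $\bar z$.

Draw $h$ uniformly from the sphere of radius $\rho\sqrt n$ by rescaling a Gaussian vector. The scaling factor is $1+O(n^{-1/2})$ with high constant probability.

The functions $hF_0$, $F_0^2$, $f'-f'(0)$ and $f'^2-f'(0)^2$ are bounded by a polynomial in $h/\rho$ times $\epsilon^2$, $\epsilon^3$, $\epsilon$ and $\epsilon$, respectively. The functions in (d) have scale $\epsilon^2$ in the same sense. The same bounds hold after applying $h\,\frac d{dh}$. By Chebyshev's inequality, with probability at least $1/2$, every empirical mean is within $Cn^{-1/2}=o(a^2)$ times its scale of the Gaussian expectation.

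Partition this event by the values of $h\cdot\mu$ and $|\mu|^2$ to accuracy $\tau$. Keep the likeliest part, and thicken it radially by $\tau$. This defines $\mathcal T$, $\gamma$ and $q$, and proves (a) and (d).

On $\mathcal T$, both $z(A)$ and $z'(A)$ are within $o(\epsilon a^2)$ of their population values, which proves (c). Finally, (16) gives
$$Y/Z=q/\mathbb Ef^2=1+o(\epsilon a^2),\qquad\alpha/Z=\gamma+Aq/\rho^2=\bar z(A)+o(\epsilon a^2).$$
This proves (b). $\square$

### A.3 Proof of Lemma 7

We use the matching polynomial and its recurrence [26]. Index the matrix
$$\begin{pmatrix}D^{-1}&G_k\\G_k^\top&bI\end{pmatrix}$$
by the vertices of a complete bipartite graph. Its determinant is $\det(b-G_k^\top DG_k)/\det D$. Let $p(V)$ be the expected principal minor on a vertex set $V$. If vertex $i$ has diagonal entry $a_i$, then
$$p(V)=a_i\,p(V-i)-\sum_{i'\in V,\ i'\sim i}p(V-i-i').$$
Set $x_i=D_i/(1-vD_i)$ for row vertices and $x_i=v/l$ for column vertices. Induction on $|V|$ gives $0<p(V-i)\le x_i\,p(V)$. This proves the first claim.

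In the permutation expansion of the determinant, write each squared entry as $G_e^2=1+(G_e^2-1)$. The determinant becomes $\sum_{\mathcal C}\pm w_{\mathcal C}\,p(V\setminus\mathcal C)$. Here $\mathcal C$ ranges over vertex-disjoint families of edges and cycles. An edge contributes $G_e^2-1$ to $w_{\mathcal C}$, and a cycle contributes $2\prod_eG_e$.

These terms are orthogonal. The sum of $\prod_ix_i^2$ is at most $\varrho$ over edges, and at most $\varrho^j/(2j)$ over cycles of length $2j$. The second moment divided by $p(V)^2$ is therefore at most
$$\exp\Big(2\varrho+\sum_{j\ge2}\frac{4\varrho^j}{2j}\Big)=(1-\varrho)^{-2}.\qquad\square$$
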